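# A Tight Lateness Bound for Multi-Robot Task Assignment with Budgets, Deadlines and Two Consecutive Task Durations

Claude

*Autonomous unpublished manuscript*

***Abstract*— Luo, Chakraborty and Sycara gave an auction that assigns unit-duration tasks to robots with almost-optimal payoff, meets every deadline, and respects each robot's budget on its number of tasks. We determine how far the deadlines must be relaxed to keep this payoff guarantee and the budgets when the durations are $q-1$ and $q$, for any integer $q\ge2$. Unless P = NP, the answer for polynomial-time algorithms is exactly $2q-2$. Standard rounding reaches the best on-time payoff with this lateness. We prove that any smaller lateness is NP-hard to achieve, even with payoffs in $\{0,1\}$ and a small constant loss allowed per task. Thus an arbitrarily small relative difference in durations costs almost two task lengths, whereas one task length is known to suffice when all deadlines are equal. We also give an explicit instance on which no prices support an approximate equilibrium with smaller lateness. This example needs no complexity assumption.**

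## I. INTRODUCTION

A team of robots unloading packages or clearing debris faces two kinds of limits. Tasks have deadlines, and each robot has a *budget*, the number of tasks that its battery allows. For tasks of equal duration, Luo, Chakraborty and Sycara [1] showed that a distributed auction respects both limits and comes arbitrarily close to the optimal payoff. They proposed unequal durations as the next problem to study.

Real durations are rarely exactly equal, but a short delay is often acceptable. One might hope that durations differing by one percent could be handled with a delay of a few percent of a task. Failing that, the classical rounding theorem for generalized assignment [2] suggests that a delay of one task should be enough. We show that both hopes fail unless P = NP.

Our question is the following: *Tasks have durations and deadlines, and robots have budgets and payoffs. An algorithm must respect all budgets and nearly match the payoff of the best on-time assignment, but it may finish each task up to $L$ time units late. How small can $L$ be if the algorithm runs in polynomial time?*

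For any two integer durations $\alpha<\beta$, we prove that $L<2\alpha$ is impossible unless P = NP. On the other hand, $L=\alpha+\beta-1$ is achievable with no loss of payoff. The bounds coincide when $\beta=\alpha+1$. For example, with tasks of 99 and 100 seconds, a lateness of 198 seconds can be guaranteed and 197 seconds cannot.

The bound comes from the interaction of the two limits in [1]. With a single deadline, one task length of lateness suffices [2]. With the budgets removed, one task length also suffices on our hard instances, by the theorem of Dinitz, Garg and Goemans [3]. Our construction uses budgets and deadlines together, so that a robot which is one task behind cannot catch up without first falling two tasks behind.

## II. RELATED WORK

The algorithm of [1] extends the auction of Bertsekas [4]. Its journal version [5] treats unequal durations, with battery life measured in time, and gives a distributed 2-approximation of the payoff. We keep the budgets and the almost-optimal payoff of [1], and measure the necessary lateness.

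Let $\ell_{\max}$ be the largest duration. When all tasks share one deadline, Lenstra, Shmoys and Tardos [6] achieve lateness at most $\ell_{\max}$, and Shmoys and Tardos [2] do so with no loss of payoff. The latter rounding also preserves budgets, because it gives each robot at most its fractional number of tasks, rounded up. Lateness below $\ell_{\max}/2$ is NP-hard to achieve [6], [7]. For robot-dependent durations, Azar, Panigrahi and Vardi [8] recently ruled out a $(2-\varepsilon)$-approximation of the makespan under the Almost-Exponential Time Hypothesis, and hence lateness $(1-\varepsilon)\ell_{\max}$. By [2], no lower bound with a single deadline can exceed $\ell_{\max}$.

With individual deadlines and no budgets, the constraints form a single-source unsplittable flow problem (see [9], [10]). Suppose that payoffs are in $\{0,1\}$ and some on-time assignment earns 1 on every task. Then [3] gives an assignment with the same payoff and lateness at most $\ell_{\max}$.

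For general networks with costs, Erlebach and Hall [11] proved that congestion $2-\varepsilon$ at optimal cost is NP-hard to achieve. The cost-preserving and two-sided strengthenings of [3] were recently refuted, by Rybin and by Bérczi, Liu, Reis and Tarnawski respectively (see [12]). Kumar and Swamy [13] preserve cost with an error of logarithmically many maximum demands, and [12] gives a logarithmic bound for prefix constraints over a matroid. The counterexamples compare integral solutions with fractional ones. Our hardness result compares an algorithm with an integral on-time assignment. To our knowledge, it is the first for this assignment problem that exceeds $\ell_{\max}$.

We use several earlier ideas. The reduction starts from the hardness of hypergraph vertex cover [14]. Encoding a choice by tasks that displace one another is standard [6], [7]. Our ladder repeats a choice in which one option is blocked while the other accumulates error. Liu and Reis [10, Proposition 4] use such a repetition to force a rounding error of nearly one. The matching algorithm rounds each duration class separately, a standard technique for unsplittable flows [15].

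## III. PROBLEM FORMULATION

We follow the notation of [1]. There are robots $r_1,\dots,r_{n_r}$ and tasks $t_1,\dots,t_{n_t}$. Robot $r_i$ has an integer budget $N_i$, may perform any task, and earns a rational payoff $a_{ij}$ for task $t_j$. Task $t_j$ has a positive integer deadline $d_j$ and a positive integer duration $\ell_j$, both independent of the robot. Let $\mathcal D$ be the set of deadlines.

An *assignment with lateness at most $L$*, where $L\ge0$, is a solution of

$$\sum_{i} f_{ij}=1\qquad \forall j, \tag{1}$$

$$\sum_{j} f_{ij}\le N_i\qquad \forall i, \tag{2}$$

$$\sum_{j:\,d_j\le \tau}\ell_j f_{ij}\le \tau+L\qquad \forall i,\ \forall \tau\in\mathcal D, \tag{3}$$

$$f_{ij}\in\{0,1\}\qquad\forall i,j. \tag{4}$$

Its payoff is $\sum_{i,j}a_{ij}f_{ij}$. We call the left side of (3) the *load of $r_i$ due by $\tau$*. Constraint (3) is necessary for finishing every task $t_j$ by time $d_j+L$. It is also sufficient, since each robot can work in order of deadlines. The budgets (2) are never relaxed.

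An assignment is *on time* if it satisfies (3) with $L=0$. We consider instances that have an on-time assignment, and write $A^*$ for the largest payoff of one. With unit durations and $L=0$, this is the problem *DiMAP* of [1].

We call an assignment *$\varepsilon$-almost-optimal* if its payoff is at least

$$A^*-\varepsilon\sum_i N_i. \tag{5}$$

This is the guarantee of [1, Theorem 3]. Since $\sum_iN_i\ge n_t$, it allows a loss of at least $\varepsilon$ per task.

## IV. LOWER BOUND DESIGN AND ANALYSIS

Fix positive integers $\alpha<\beta$. Tasks of duration $\alpha$ are *short*, and tasks of duration $\beta$ are *long*.

### A. Basic Idea and Concepts

A hypergraph $H=(V,E)$ is *$k$-uniform* if every edge has $k$ vertices. A *cover* is a set of vertices that meets every edge. A set is *independent* if it contains no edge. We use the following theorem of Dinur, Guruswami, Khot and Regev [14], in the bounded-degree form stated in [16].

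*Fact 1:* For every integer $k\ge3$ and every $\gamma\in(0,1)$, there is a constant $\Delta$ for which the following holds. Given a $k$-uniform hypergraph with $n$ vertices, each in at most $\Delta$ edges, it is NP-hard to distinguish between these cases:

(i) some cover has at most $(1+\gamma)n/(k-1)$ vertices;

(ii) every independent set has fewer than $\gamma n$ vertices.

We represent each vertex by a *line* of robots. A scarce resource, supplied at the head of a line, lets all its robots exchange long tasks for short ones. The resource suffices for a small cover. It cannot reach more than half of the lines, however thinly it is spread.

Each edge brings an early task. A line without the resource can take this task only if one of its robots falls behind by $\alpha$. This accounts for the first half of the lateness.

Each robot of a line then meets a *ladder*, a sequence of choices between a short task with an earlier deadline and a long task with a later one. A robot that is ahead by $\alpha$ can take all the short tasks and save as much time as we wish. A robot that is behind by $\alpha$ becomes late by $2\alpha$ on the first short task it takes.

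Finally, each edge brings closing tasks, which prevent all of its lines from containing a robot that is behind. Among the lines without the resource, every edge must therefore meet both a line that is behind and a line that is not. This is impossible in case (ii).

### B. Instance Design

Let $H=(V,E)$ be a $k$-uniform hypergraph with degrees at most $\Delta$, and let $s$ be a nonnegative integer. Set

$$m=\left\lceil\frac{2\alpha}{\beta-\alpha}\right\rceil,\qquad h=\alpha\Delta^k,\qquad d_0=m\beta .$$

The choice of $m$ gives

$$(m+2)\alpha\le d_0. \tag{6}$$

We define an instance $I(H,s)$. Each task is *suited* to certain robots. Its payoff is 1 on those robots and 0 on all others.

The robots are as follows.

- There is a *worker* $w_{v,e}$ for each edge $e$ and each $v\in e$. Its budget is the number of tasks suited to it. The workers of a vertex $v$, in any fixed order, form the *line* of $v$.
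- Each worker has one *relay*, with budget $m$.
- Each worker has $h$ *helpers*, with budget 1 each.
- There are $s$ *depots*, with budget $m$ each.
- There is one *spare* per task, with budget 1. No task is suited to a spare.

The tasks are listed below. Here $w$ ranges over the workers, $e$ over the edges, and $g$ over $1,\dots,h$.

| Tasks | Duration | Deadline | Suited robots |
|---|---|---|---|
| $m$ long *opening* tasks of $w$ | $\beta$ | $d_0$ | $w$ and the relay of the preceding worker; if $w$ is first in its line, $w$ and all depots |
| $m$ short *opening* tasks of $w$ | $\alpha$ | $d_0$ | $w$ and its own relay |
| one *edge* task of $e$ | $\alpha$ | $d_0$ | the workers $w_{v,e}$, $v\in e$ |
| the short *ladder* task of $w$ at rung $g$ | $\alpha$ | $d_0+(g-1)\beta$ | $w$ and its $g$-th helper |
| the long *ladder* task of $w$ at rung $g$ | $\beta$ | $d_0+g\beta$ | $w$ and its $g$-th helper |
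| one *closing* task of $e$ for each choice of one worker from each of the $k$ lines of $e$ | $\alpha$ | $d_0+h\beta$ | the $k$ chosen workers |

A line has at most $\Delta$ workers. Hence an edge has at most $\Delta^k$ closing tasks, and at most $\Delta\cdot\Delta^{k-1}=\Delta^k$ closing tasks are suited to any one worker.

Every deadline is at least $\beta$, so giving each task to its own spare is an on-time assignment. In particular, $A^*$ is defined. The spares also make our bounds apply to algorithms that may leave tasks undone.

### C. Hardness Analysis

We first show that a small cover yields full payoff with no lateness.

*Lemma 1:* A worker can perform on time all the long tasks suited to it. Alternatively, it can perform on time all the short tasks suited to it.

*Proof:* The deadlines have the form $d_0+g\beta$ with $0\le g\le h$. With all its long tasks, the worker's load due by $d_0+g\beta$ is exactly $(m+g)\beta=d_0+g\beta$.

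Now give it all its short tasks. For $g<h$, those due by $d_0+g\beta$ are $m$ opening tasks, one edge task and $g+1$ ladder tasks. By (6), their load is
$$(m+2+g)\alpha\le d_0+g\beta .$$
The load due by the last deadline is at most
$$(m+1+h)\alpha+\alpha\Delta^k\le d_0+h\alpha+h\le d_0+h\beta .$$
The budget holds in both cases by its definition. ■

*Lemma 2:* If $H$ has a cover $S$ with $|S|\le s$, then $I(H,s)$ has an on-time assignment with payoff $n_t$.

*Proof:* For $v\notin S$, each worker of $v$ takes its long opening and long ladder tasks. Its relay takes its short opening tasks, and its helpers take its short ladder tasks.

For $v\in S$, each worker of $v$ takes its short opening and short ladder tasks, and its helpers take its long ladder tasks. Its long opening tasks go to the preceding worker's relay. Those of the first worker go to a depot reserved for $v$.

For each edge $e$, choose $v\in S\cap e$. The edge task and each closing task of $e$ have a suited worker in the line of $v$, and we assign them there.

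Every task now earns 1. The workers are on time and within budget by Lemma 1. Each relay or depot has at most $m$ tasks, all due at $m\beta$. Each helper has one task, whose deadline is at least $\beta$. So these robots are also on time and within budget. ■

For the converse, fix an assignment with lateness less than $2\alpha$. Call a task *misplaced* if it earns 0, and let $z$ be the number of misplaced tasks. The payoff is $n_t-z$.

Give every task an *owner* in $V$. An opening or ladder task is owned by the vertex of its worker. The edge task and closing tasks of $e$ are owned by one fixed vertex of $e$. Let $F$ be the set of vertices that own a misplaced task or a task assigned to a depot. The depot budgets give

$$|F|\le z+ms. \tag{7}$$

Call a worker *behind* if the opening and edge tasks assigned to it have total duration at least $d_0+\alpha$. The next two lemmas describe the line and the ladder.

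*Lemma 3:* If $v\notin F$ and no worker of $v$ is behind, then no worker of $v$ holds an edge task.

*Proof:* We show by induction along the line that every worker holds all its long opening tasks. This is true of the first worker, because those tasks are neither misplaced nor on a depot.

Suppose it is true of $w$. These tasks have total duration $d_0$, and $w$ is not behind, so $w$ holds no other opening task and no edge task. Its $m$ short opening tasks are not misplaced, so they are all on its relay and exhaust the relay's budget. The long opening tasks of the next worker are not misplaced either, so they are all on that worker. This completes the induction, which also showed that no worker holds an edge task. ■

*Lemma 4:* If $v\notin F$ and a worker $w$ of $v$ is behind, then $w$ holds no closing task.

*Proof:* No ladder task of $w$ is misplaced, and each helper has budget 1. Therefore $w$ holds at least one task of every rung.

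Suppose $w$ holds the short task of some rung of its ladder, and let $g$ be the first such rung. Then $w$ holds the long tasks of rungs $1,\dots,g-1$. Its load due by $d_0+(g-1)\beta$ is at least
$$(d_0+\alpha)+(g-1)\beta+\alpha .$$
This gives lateness at least $2\alpha$, a contradiction.

So $w$ holds all $h$ of its long ladder tasks. With a closing task, its load due by $d_0+h\beta$ would be at least $(d_0+\alpha)+h\beta+\alpha$. This again gives lateness at least $2\alpha$. ■

*Lemma 5:* The set $V\setminus F$ is the union of two independent sets.

*Proof:* Let $V_1$ consist of the vertices outside $F$ that have a worker who is behind, and let $V_0=V\setminus(F\cup V_1)$. If an edge avoids $F$, then neither its edge task nor any of its closing tasks is misplaced.

Suppose $e\subseteq V_0$. Its edge task is on a worker of some $v\in e$, which contradicts Lemma 3.

Suppose $e\subseteq V_1$. From each line of $e$, choose a worker who is behind. The closing task for this choice is on one of these workers, which contradicts Lemma 4. ■

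Lemmas 2 and 5 give the lower bound.

*Theorem 1:* For all positive integers $\alpha<\beta$ there is a constant $\varepsilon>0$ for which the following holds. Given an instance with durations in $\{\alpha,\beta\}$ and payoffs in $\{0,1\}$ that has an on-time assignment, it is NP-hard to distinguish between these cases:

(i) $A^*=n_t$;

(ii) every assignment with lateness less than $2\alpha$ has payoff less than $n_t-\varepsilon\sum_iN_i$.

*Proof:* Apply Fact 1 with $k=4m+1$ and $\gamma=1/8$. Given $H$ with $n$ vertices, set
$$s=\left\lfloor\frac{(1+\gamma)n}{k-1}\right\rfloor$$
and construct $I(H,s)$. Note that $ms\le 9n/32<n/2$.

The numbers $m,k,\Delta,h$ depend only on $\alpha$ and $\beta$. There are at most $\Delta n$ workers and at most $\Delta n$ edges. Thus there are $O(n)$ tasks and $O(n)$ robots, and every budget is bounded by a constant. The construction takes polynomial time, and $\sum_iN_i\le Kn$ for a constant $K=K(\alpha,\beta)$. Set $\varepsilon=1/(4K)$.

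In case (i) of Fact 1, Lemma 2 gives $A^*=n_t$.

In case (ii), take any assignment with lateness less than $2\alpha$. Lemma 5 gives $|V\setminus F|<2\gamma n=n/4$. By (7),
$$z\ge |F|-ms>\frac{3n}{4}-\frac n2=\frac n4\ge\varepsilon\sum_iN_i .$$
Since the payoff is $n_t-z$, this proves the claim. ■

The degree bound in Fact 1 serves only to make $\varepsilon$ a constant. Without it, the construction still has polynomial size for fixed $k$, and it still rules out reaching payoff $A^*$.

### D. A Matching Algorithm

The upper bound follows by rounding the two duration classes separately. We include the proof to check that the budgets survive.

*Theorem 2:* For durations in $\{\alpha,\beta\}$ and arbitrary payoffs and budgets, an assignment with payoff at least $A^*$ and lateness at most $\alpha+\beta-1$ can be found in polynomial time.

*Proof:* Let $x\ge0$ maximize the payoff subject to (1)–(3) with $L=0$. Its payoff is at least $A^*$. For $c\in\{\alpha,\beta\}$ and $\tau\in\mathcal D$, put
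$$X_{i,c,\tau}=\sum_{j:\ \ell_j=c,\ d_j\le\tau}x_{ij}.$$

Build a network with an arc of capacity $N_i$ from a source to each robot $r_i$. For each $c$, a path leaves $r_i$ and visits nodes $(i,c,\tau)$ in decreasing order of $\tau$. The arc entering $(i,c,\tau)$ has capacity $\lceil X_{i,c,\tau}\rceil$. An arc of capacity 1 and cost $-a_{ij}$ joins $(i,\ell_j,d_j)$ to task $t_j$. All other costs are zero, and each task demands one unit.

The vector $x$ defines a feasible flow. Since capacities and demands are integers, an integral minimum-cost flow can be found in polynomial time. It gives an assignment $f$ that satisfies (1), (2) and (4) and has payoff at least that of $x$. Moreover,
$$\sum_{j:\,d_j\le\tau}\ell_jf_{ij}\le\alpha\lceil X_{i,\alpha,\tau}\rceil+\beta\lceil X_{i,\beta,\tau}\rceil<\tau+\alpha+\beta .$$
Loads and deadlines are integers, so (3) holds with $L=\alpha+\beta-1$. ■

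For consecutive durations, the two theorems meet.

*Corollary 1:* Fix $q\ge2$, and let all durations lie in $\{q-1,q\}$. Payoff at least $A^*$ is achievable in polynomial time with lateness at most $2q-2$. Unless P = NP, there is an $\varepsilon=\varepsilon(q)>0$ such that no polynomial-time algorithm always finds an $\varepsilon$-almost-optimal assignment with lateness less than $2q-2$.

*Proof:* Take $\alpha=q-1$ and $\beta=q$, so that $2\alpha=\alpha+\beta-1=2q-2$. The first claim is Theorem 2. An algorithm as in the second claim would return payoff at least $n_t-\varepsilon\sum_iN_i$ in case (i) of Theorem 1, and less in case (ii). ■

Letting $q$ grow shows that, unless P = NP, no polynomial-time algorithm for general durations reaches payoff $A^*$ with lateness $C\ell_{\max}$ for a constant $C<2$. These bounds apply to any deterministic distributed algorithm with polynomial total computation, since one processor can simulate it.

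## V. AN EXAMPLE WITHOUT EQUILIBRIUM PRICES

The auction of [1] stops when every robot is almost satisfied at the current prices. We now show that such a stopping state may not exist with lateness below $2\alpha$, however long the robots bid.

Given real prices $p_j$, the *net value* of a task set $J$ to $r_i$ is $\sum_{j\in J}(a_{ij}-p_j)$. Let $u_i(p)$ be the largest net value of a set that $r_i$ can perform on time and within budget. An assignment is at *$\varepsilon$-equilibrium* with $p$ if every $r_i$ receives net value at least $u_i(p)-\varepsilon N_i$. The "almost happy" condition of [1, (11)] implies this inequality. A robot's assigned set may be late, but we compare it only with on-time alternatives.

*Theorem 3:* Let $\alpha<\beta$ be positive integers, let $k=2m$, and let $H$ be the complete $k$-uniform hypergraph on $4k$ vertices. In $I(H,4)$, for $\varepsilon<1/\sum_iN_i$, no assignment with lateness less than $2\alpha$ is at $\varepsilon$-equilibrium with any prices.

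*Proof:* First, every assignment with lateness less than $2\alpha$ has payoff at most $n_t-1$. Otherwise $z=0$, and (7) gives $|F|\le4m=2k$. By Lemma 5, some independent set then has at least $k$ vertices, which is impossible in $H$.

Next, give each robot a random set of suited tasks, as follows.

- A worker takes all its short tasks with probability $1/k$, and all its long tasks otherwise.
- A relay or helper takes all long tasks suited to it with probability $1/k$, and all short tasks suited to it otherwise.
- A depot takes the long opening tasks of the first worker of a uniformly random line.
- A spare takes nothing.

Each set is on time and within budget, as in Lemmas 1 and 2.

Each task is taken exactly once in expectation. An edge or closing task has $k$ suited workers, each taking it with probability $1/k$. A long opening task of a first worker is taken $(1-1/k)+4/(4k)=1$ times in expectation. Every other task has two suited robots, which take it with probabilities $1/k$ and $1-1/k$.

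Since $u_i(p)$ is at least the expected net value of the random set of $r_i$, all prices satisfy
$$\sum_i u_i(p)\ge n_t-\sum_jp_j .$$
An assignment at $\varepsilon$-equilibrium assigns every task once, so its payoff is at least
$$\sum_jp_j+\sum_iu_i(p)-\varepsilon\sum_iN_i>n_t-1 .$$
It must therefore have lateness at least $2\alpha$. ■

## VI. SUMMARY

We studied the lateness needed to keep the budgets and the almost-optimal payoff of [1] when tasks have two durations. For durations $q-1$ and $q$, the best polynomial-time guarantee is exactly $2q-2$ unless P = NP. For large $q$, this is almost twice what a single deadline requires. An explicit instance shows that equilibrium prices face the same limit, without any complexity assumption.

*Future work:* For $\beta>\alpha+1$, our bounds $2\alpha$ and $\alpha+\beta-1$ do not meet. For arbitrary durations, we do not know whether lateness $2\ell_{\max}$ suffices. The algorithm of Theorem 2 is centralized, and it would be useful to reach the same lateness by a distributed auction.
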